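# The Value of Cooperation in Event-Triggered Online Learning for Multi-Agent Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with common unknown dynamics often exchange Gaussian process (GP) predictions in order to save data. This paper asks how much such an exchange can save. We consider $N$ agents of order at least two, under a consensus law with sufficiently large gain, on any directed graph rooted at the leader. The unknown function has $d$ arguments and Hölder smoothness $\nu\ge1$. The formation stays near a set of $M$ configurations, which is fixed in advance and hidden from the learners. The tolerated error and failure probability are small.

We construct a randomized event-triggered GP scheme that exchanges neither data nor predictions. Each agent learns a coarse model and a random share of the fine details, and the consensus feedback adds up the shares. For position-dependent dynamics, we prove lower bounds for all learners, with and without cooperation. They match the upper bounds up to factors polylogarithmic in $N$, $M$, the accuracy and the confidence. This determines the worst-case saving from cooperation in terms of the inverse grounded Laplacian. On platoons, rings, tori and complete graphs with one informed agent, the saving is at most polylogarithmic if $\nu\le d/2$, or if the noise is at least $\sqrt N$ times the required model accuracy.

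## I. Introduction

GP regression is widely used to compensate unknown dynamics in a multi-agent system (MAS), because its prediction error bounds can be converted into tracking guarantees. Since the cost of a GP grows with its data set, much effort has gone into keeping the data sets small. Cooperative learning does so by aggregating the predictions of neighbors [2], [3]. Event-triggered learning does so by measuring only when the model is too uncertain [4].

Dai et al. [1] combine the two ideas for leader–follower formation control. They prove a tracking bound, exclude Zeno behavior, and observe small data sets in simulations. Later work addresses the selection of neighbors [6], computational delays [7] and partial measurements [8]. For a single system, the tracking error has been related to the data density [5]. To our knowledge, this literature does not determine how many measurements a formation needs, or whether cooperative learning reduces that number.

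The usual analysis asks every agent to have an accurate model. Under that requirement, $N$ isolated learners need $N$ times the data of one learner, and cooperation appears indispensable. However, the formation responds only to certain weighted sums of the individual model errors. These sums can be small even when every individual model is poor.

Related effects are known in other fields, and our construction borrows from them. Sampling fine corrections less often than coarse ones is the multilevel Monte Carlo method [9], [10], with the random reweighting of [11]. A threshold at smoothness $d/2$ already occurs for parametric integration [9]. Explicit averages of local regressors can attain centralized rates [12], and the response of consensus networks to independent disturbances is studied in [13]. Sampling by effective resistance originates in [14], and related sparsification is used for actuator scheduling in [15]. These results do not treat online learning inside a nonlinear loop, where the errors of the agents influence both their future data and the points at which their models are evaluated.

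### A. Contribution and Structure

Let $\sigma$ be the noise level, and require the tracking performance of a model with uniform error $\eta$. Let $\mathcal C_{\rm coop}$ be the least worst-case expected number of measurements of the whole team when all data are pooled. Let $\mathcal C_{\rm loc}$ be the same quantity when the learners exchange nothing. For position-dependent dynamics, under Assumptions 1–4 with a large enough gain, we show that up to polylogarithmic factors

$$\mathcal C_{\rm coop}\approx\eta^{-d/\nu}\,(1+\sigma^2/\eta^2),\qquad \mathcal C_{\rm loc}\approx\eta^{-d/\nu}\,\Phi .$$

Here $\Phi$ is given by an explicit allocation problem on the graph. Its solution prescribes how much each agent should measure, a design question raised in [1]. On paths led from one end, and on undirected vertex-transitive graphs with one informed agent,

$$\Phi\asymp N^{\max\{0,\,1-d/(2\nu)\}}+\sigma^2/\eta^2 .$$

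For a Lipschitz disturbance field in the plane or in space, $N$ non-cooperating agents on these graphs therefore need, all together, about as much data as one learner. The upper bounds also hold for dynamics that depend on the full state. Because of the logarithmic factors, the comparisons are informative for large teams.

Section II states the problem. Section III analyzes local GP models and the closed loop. Section IV presents the event-triggered schemes and the lower bounds. Section V evaluates the result on standard graphs, and Section VI concludes.

### B. Notation and Graph Theory

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, $\|\cdot\|_2$ is the Euclidean norm, and $\partial=\mathrm d/\mathrm dt$. Constants $C$ may change from line to line. They depend only on the quantities $n,m,d,\nu,B,\lambda_1,\dots,\lambda_n$ introduced below, and never on the graph. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

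There are $N\ge2$ agents. Agent $i$ listens to agent $j$ with weight $a_{ij}\ge0$. We set $b_i=1$ if agent $i$ is *informed*, that is, if it listens to the leader, and $b_i=0$ otherwise. The grounded Laplacian $H$ is given by $(Hy)_i=b_iy_i+\sum_ja_{ij}(y_i-y_j)$. Such matrices act on the agent index, separately in each vector component.

## II. Problem Setting and Preliminaries

### A. Multi-Agent System

Agent $i$ has order $n\ge2$, state $x_i=(x_{i,1},\dots,x_{i,n})$ with $x_{i,k}\in\mathbb R^m$, and dynamics

$$\dot x_{i,k}=x_{i,k+1}\quad(k<n),\qquad \dot x_{i,n}=f_0(x_i)+g(x_i)u_i+f(z_i).$$

The function $f_0$ and the invertible matrix $g$ are known. The argument $z_i\in\mathbb R^d$ of the unknown function $f$ consists of $d$ fixed coordinates of $x_i$. The dynamics are *position-dependent* if $z_i=x_{i,1}$, as for a wind or current field.

**Assumption 1.** For some $\nu\ge1$ and $B>0$, all partial derivatives of $f:\mathbb R^d\to\mathbb R^m$ of order at most $\lceil\nu\rceil-1$ are bounded by $B$. Those of order $\lceil\nu\rceil-1$ are Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$ and constant $B$.

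The case $\nu=1$ corresponds to the Lipschitz condition used in [1]. Throughout, $a=d/\nu$.

**Assumption 2.** Every agent is reachable from the leader.

Then $G=H^{-1}=\int_0^\infty e^{-Ht}\,\mathrm dt$ exists. The entry $G_{ij}$ is the expected time spent at $j$ by a random walk started at $i$, with the weights as jump rates and the $b_i$ as killing rates. The strong Markov property gives

$$0\le G_{ij}\le G_{jj}.\tag{1}$$

We define $\tau=\|G\|$ and $\rho=\operatorname{tr}(G)/\tau$. By (1), $1\le\rho\le N$.

### B. Distributed Control Law

Let $x_l$ be the leader position, $o_i$ the desired time-varying offset, and $\vartheta_i=x_{i,1}-o_i-x_l$. Let $\lambda(\partial)=\sum_{k=1}^n\lambda_k\partial^{k-1}$ be a Hurwitz polynomial with $\lambda_n=1$. We use the control law of [1],

$$u_i=g(x_i)^{-1}\Big(-c\,[H\lambda(\partial)\vartheta]_i+o_i^{(n)}+b_ix_l^{(n)}-f_0(x_i)-\hat f_i\Big),$$

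where a learner supplies the compensation $\hat f_i(t)$.

Let $x^*$ be the trajectory obtained from the same initial state and reference signals with the exact model $\hat f_i=f(z_i)$, and define $z^*$ accordingly. The error caused by learning is $e_i=x_{i,1}-x^*_{i,1}$. It has zero initial conditions and satisfies

$$e^{(n)}+cH\lambda(\partial)e=\Delta,\qquad \Delta_i=f(z_i)-\hat f_i .\tag{2}$$

**Assumption 3.** A measurement by agent $i$ at time $t$ returns $f(z_i(t))$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, where $\sigma\ge0$. Several measurements may be taken at one event, and each is counted.

A *learner* is a causal, possibly randomized rule that chooses measurement times and locally integrable compensations. It knows the graph and all parameters.

- A *cooperative* learner sees the states and measurements of all agents.
- With *local* learners, each agent sees only its own states, its own measurements and a random seed, which may be shared.

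Learners do not see the references or the consensus errors, since they could otherwise imitate a larger gain instead of learning. The consensus law itself uses the graph in both cases.

A *task* consists of an initial state, a set $\mathbb S\subset\mathbb R^{Nd}$ and a reference generator. The set $\mathbb S$ is a union of at most $M$ closed balls of radius $r$ with centers in $[0,1]^{Nd}$. It is fixed beforehand and hidden from the learners. The generator may know $f$ and react causally to the states and compensations, provided the loop is well posed. It has no other access to the noise or the seed.

A learner is *admissible* if, for every $f$ and every task, with probability at least $1-\delta$,

$$\|e(t)\|\le\varepsilon:=\tau\eta/c\quad\text{for all }t\text{ with }z^*([0,t])\subset\mathbb S.\tag{3}$$

Up to the factor $\lambda_1$, the tolerance $\varepsilon$ is the steady-state error that a constant model error $\eta$ would cause. The *cost* of a learner is the supremum, over functions and tasks, of the expected number of measurements of all agents on $[0,\infty)$. The infimal costs of admissible cooperative and local learners are $\mathcal C_{\rm coop}\le\mathcal C_{\rm loc}$.

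Put $S=\lceil d^{-1}\log_2N\rceil$. Put $\kappa=1$ if $z_i$ contains no coordinate of $x_{i,n}$, and $\kappa=\tau\|H\|\ge1$ otherwise.

**Assumption 4.** For a design parameter $\omega\in[1,\sqrt N]$,

$$c\ge C_0\kappa\omega S\tau,\quad \eta\le c_0N^{-1/a},\quad \delta\le\frac1{64N^2},\quad r=\frac{c_1\eta}{\omega S},\quad M\ge\frac{\eta^{-a}}r .$$

The small constants $c_0,c_1$ and the large constant $C_0>2/c_1$ are fixed in the proofs. In particular, $\kappa\varepsilon<r/2$. The required gain stays bounded as $\eta\to0$.

Our logarithmic factors are powers of

$$\Lambda=C_1\log\frac{NM}{\eta\delta},$$

where $C_1$ is a large constant. The dependence on $M$ is mild for formations. If $z^*$ repeats a closed curve of bounded length, or if all $z_i^*$ follow one arbitrary path at constant offsets, then $\log M=O(\log(1/r))$ suffices for an infinite horizon. If every agent can be steered independently online, $\log M$ is at least of order $N$, and the upper bounds lose their force.

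### C. Allocation of Measurements

For $p\in[0,1]^N$, let $\mathbb O=\{j:p_j=0\}$ and $\mathbb F=\{j:0<p_j<1\}$. For $\theta\in(0,1]$ and $s\ge1$, let $Q(\theta,s)$ be the minimum of $\sum_jp_j$ subject to

$$\sum_{j\in\mathbb O}G_{ij}\le\theta\tau\quad\text{for all }i,\tag{4a}$$

$$\sum_{j\in\mathbb F}G_{ij}^2/p_j\le\theta^2\tau^2\quad\text{for all }i,\tag{4b}$$

$$G_{jj}\le s\theta\tau p_j\quad\text{for all }j\in\mathbb F.\tag{4c}$$

The feasible set is compact and contains $p=\mathbf 1$, and $Q$ is nonincreasing in $s$.

The number $p_j$ is the effort that agent $j$ spends on a feature of $f$ of height $\eta/\theta$, relative to the effort of learning it alone. The three constraints limit the bias, the variance, and the displacement of an agent by its own amplified compensation. Define

$$s_\theta=\max\{1,\theta\sigma/\eta\},\qquad \Phi_\omega=\sup_{0<\theta\le1}\theta^a s_\theta^2\,Q\big(\theta,\min\{s_\theta,\omega\}\big),\qquad \Phi=\Phi_\infty .$$

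**Lemma 1.** With $\bar a=\min\{1,a/2\}$,

$$s_1^2\lesssim\Phi\le\Phi_\omega\le\rho^{\bar a}N^{1-\bar a}+\rho\,\sigma^2/\eta^2 .$$

Moreover, $\Phi_\omega\lesssim\Phi$ if $\omega\ge\min\{s_1,\sqrt N\}$.

*Proof.* See the appendix. ∎

## III. Local Gaussian Process Models and Control Performance

### A. Gaussian Process Regression

Let $\mathbb X=[-1,2]^d$. For each level $\ell\ge0$, put $h_\ell=2^{-\ell}$ and $\gamma_\ell=\sqrt{J_\ell}\,h_\ell^\nu$. Here $J_\ell=1$ if $\nu=1$, and $J_\ell=J_0(\ell+1)$ with a large integer constant $J_0$ if $\nu>1$. In both cases,

$$\gamma_\ell\lesssim h_\ell,\qquad \gamma_\ell\le\gamma_{\ell-1}\le2^\nu\gamma_\ell .$$

Each grid point $q\in h_\ell\mathbb Z^d\cap\mathbb X$ carries an *expert* on the cell $\|z-q\|\le h_\ell$. Let $\phi(z)$ list the monomials in $z-q$ of degree less than $\nu$. The expert is a GP with kernel $\phi(z)^T\phi(z')$ and noise parameter $\gamma_\ell^2$. Given inputs $z^{(1)},\dots,z^{(k)}$ and labels $y^{(i)}$, its posterior mean in each component is $\mu_k$ and its posterior variance is $\gamma_\ell^2v_k$, where

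$$V_k=\gamma_\ell^2I+\sum_{i\le k}\phi(z^{(i)})\phi(z^{(i)})^T,\quad v_k=\phi^TV_k^{-1}\phi,\quad \mu_k=\phi^TV_k^{-1}\sum_{i\le k}\phi(z^{(i)})y^{(i)}.$$

Along a continuous path $z(t)$, event $k+1$ of the expert occurs at the first time at which

$$\|z(t)-q\|\le h_\ell\quad\text{and}\quad v_k(z(t))\ge2,\tag{5}$$

and it adds the input $z^{(k+1)}=z(t)$. The trigger does not use the labels. After the event, $v_{k+1}=v_k/(1+v_k)<1$ at $z(t)$.

**Lemma 2.** An expert of level $\ell$ has at most $J_\ell$ events. Suppose that $\|y^{(i)}-f(z^{(i)})\|\le\varsigma h_\ell^\nu$ for all $i\le k$, where $\varsigma\ge1$. Then the coefficients of $\mu_k$ are bounded by $C\varsigma$, and $\|\mu_k(z)-f(z)\|\lesssim\varsigma\gamma_\ell$ at every point of the cell with $v_k(z)\le3$.

*Proof.* If $\nu=1$, then $\phi=1$ and $v_1<1$ everywhere, so there is at most one event. Otherwise, we use the determinant argument of [16]. Each event multiplies $\det V_k$ by at least $3$. With $d_\phi=\dim\phi$, a bound on the trace gives

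$$3^k\le(1+k/\gamma_\ell^2)^{d_\phi}\le(1+k)^{d_\phi}4^{\nu\ell d_\phi}.$$

Hence $k\le J_0(\ell+1)$ for a suitable $J_0$.

Fix a component of $f$, and let $T$ be its vector of Taylor coefficients at $q$. Then $\|T\|_2\lesssim1$, and $|f-\phi^TT|\lesssim h_\ell^\nu$ on the cell. Thus $y^{(i)}=\phi(z^{(i)})^TT+\epsilon_i$ with $|\epsilon_i|\lesssim\varsigma h_\ell^\nu$. The coefficient vector $\hat T$ of $\mu_k$ satisfies $V_k(\hat T-T)=\sum_i\phi(z^{(i)})\epsilon_i-\gamma_\ell^2T$, so

$$\|V_k^{1/2}(\hat T-T)\|_2\le\|\epsilon\|_2+\gamma_\ell\|T\|_2\lesssim\varsigma\gamma_\ell .$$

The coefficient bound follows from $V_k\succeq\gamma_\ell^2I$, and the error bound follows from the Cauchy–Schwarz inequality. ∎

### B. Blending of the Experts

We blend the experts so that new data only add terms to a model and never change existing ones. Fix a nonincreasing $C^2$ function $\psi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Put $\psi_0=\psi(v_0)$ and $\psi_k=\psi(v_k)-\psi(v_{k-1})\ge0$. The hat functions $\chi_q(z)=\prod_{i=1}^d(1-|z^i-q^i|/h_\ell)_+$ sum to one on $\mathbb X$.

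The *piece* $\alpha=(\ell,q,k)$ exists from the $k$-th event of its expert onward, or from the start if $k=0$. It has weight $w_\alpha=\chi_q\psi_k$ and prediction $\mu_\alpha=\mu_k$. The weights of the existing pieces of one level sum to at most one everywhere. By (5),

$$\sum_\alpha w_\alpha(z(t))=1\quad\text{whenever }z(t)\in\mathbb X.\tag{6}$$

For a ball with center $\bar z$, let $\bar w$ and $\operatorname{osc}w$ denote the suprema of $\|w(z)\|$ and $\|w(z)-w(\bar z)\|$ over the ball.

**Lemma 3.** On a ball of radius $\varrho\le\min\{1,\gamma_\ell\}$, the pieces of level $\ell$ satisfy $\sum_\alpha\operatorname{osc}w_\alpha\lesssim\varrho/\gamma_\ell$ and $\sum_\alpha\bar w_\alpha\lesssim1$.

*Proof.* Write $\gamma=\gamma_\ell$. The second claim follows from the first. At most $C$ cells meet the ball, $\operatorname{osc}\chi_q\lesssim\varrho/\gamma$, and $\sum_k\psi_k\le1$. It therefore suffices to show $\sum_k\operatorname{osc}\psi_k\lesssim\varrho/\gamma$ for one such cell.

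Since $\operatorname{osc}\phi\lesssim\varrho$ and $V_k\succeq\gamma^2I$, we have $\operatorname{osc}\sqrt{v_k}\lesssim\varrho/\gamma$. Let $k_0$ be the first index for which $v_k<3$ somewhere on the ball. All earlier $\psi_k$ vanish on the ball, and if there is no such index we are done. For $k\ge k_0$, we have $v_k\lesssim1$ on the ball, and hence $\operatorname{osc}v_k\lesssim\varrho/\gamma$. This bounds $\operatorname{osc}\psi_{k_0}$.

For $k>k_0$, write the rank-one update as $V_{k-1}^{-1}-V_k^{-1}=u_ku_k^T$. Then

$$\psi_k=(u_k^T\phi)^2I_k,\qquad I_k=-\int_0^1\psi'\big((1-x)v_k+xv_{k-1}\big)\,\mathrm dx,$$

where $|I_k|\lesssim1$ and $\operatorname{osc}I_k\lesssim\varrho/\gamma$. With $y_k=|u_k^T\phi(\bar z)|$, it follows that

$$\operatorname{osc}\psi_k\lesssim y_k^2\varrho/\gamma+\varrho\,y_k\|u_k\|_2+\varrho^2\|u_k\|_2^2 .$$

Telescoping gives $\sum_{k>k_0}y_k^2\le v_{k_0}(\bar z)\lesssim1$ and $\sum_k\|u_k\|_2^2\le\operatorname{tr}V_0^{-1}\lesssim\gamma^{-2}$. The Cauchy–Schwarz inequality completes the proof. ∎

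The bound in Lemma 3 does not grow with the number of events. This is what keeps the required gain independent of $\eta$.

### C. Control Performance Analysis

**Lemma 4.** There is a constant $c_2>0$ with the following property. If $\|G\Delta(t)\|\le c_2\tau\eta$ whenever $z(t)=(z_1,\dots,z_N)(t)$ lies within $2r$ of a center of $\mathbb S$, then (3) holds.

*Proof.* All operator norms below refer to the supremum norm on a time interval $[0,t_1]$. The operator $\mathcal R=(\partial+cH)^{-1}$ has the nonnegative kernel $e^{-cHt}$, so its norm is at most $\tau/c$. The scalar filter $\mathcal K=(\partial\lambda(\partial)-\partial^n)/\lambda(\partial)$ is stable and proper.

By (2), $y=\lambda(\partial)e$ satisfies $y=\mathcal R(\Delta+\mathcal Ky)$. For large $C_0$, the norm of $(I-\mathcal R\mathcal K)^{-1}$ is at most $2$. With $w=G\Delta/c$, we have $\mathcal R\Delta=cH\mathcal Rw=w-\partial\mathcal Rw$. Scalar filters commute with $\mathcal R$, so

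$$e^{(k)}=(I-\mathcal R\mathcal K)^{-1}\Big(\frac{\partial^k}{\lambda(\partial)}w-\frac{\partial^{k+1}}{\lambda(\partial)}\mathcal Rw\Big).$$

For $k\le n-2$, both filters are stable and proper, and $\sup\|e^{(k)}\|\lesssim\sup\|w\|$. For $k=n-1$, use instead $\sup\|\mathcal R\Delta\|\le\tau\|H\|\sup\|w\|$. Thus, for small $c_2$, the bound $\|G\Delta\|\le c_2\tau\eta$ on $[0,t_1]$ implies $\|e\|\le\varepsilon$ and $\|z-z^*\|\le\kappa\varepsilon<r/2$ on $[0,t_1]$.

While $z^*\in\mathbb S$ and $\|z-z^*\|\le r$, the hypothesis supplies this bound. By continuity, $\|z-z^*\|$ cannot reach $r$ while $z^*$ stays in $\mathbb S$. ∎

Lemma 4 requires only $G\Delta$ to be small. The individual errors $\Delta_j$ may be much larger than $\eta$.

## IV. Event-Triggered Online Learning

Let $L$ be the first level with $\gamma_L\le2^{\nu+1}c_1\eta$, where $2^{\nu+1}c_1\le1$. Then

$$2\omega Sr\le\gamma_L\le\eta,\qquad \gamma_L\asymp\eta,\qquad S\le L\lesssim\Lambda.\tag{7}$$

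The inequality $S\le L$ follows from $h_L^\nu\le\eta\le N^{-1/a}$. Both schemes below achieve $\|G\Delta\|\le C\tau\gamma_L$ near the centers, with $C$ independent of $c_1$, $C_0$ and $C_1$. We fix $c_1$ so small that Lemma 4 applies.

A *label of precision $x$* is the average of $\max\{1,\lceil2\Lambda\sigma^2/x^2\rceil\}$ measurements taken at one event. Each component of its error exceeds $x$ in absolute value with probability at most $2e^{-\Lambda}$.

### A. Centralized Event-Triggered Learning

**Proposition 1.** Under Assumptions 1–4, $\mathcal C_{\rm coop}\le\Lambda^C\eta^{-a}s_1^2$.

*Proof.* Let all agents share one family of level-$L$ experts. An event occurs when any agent satisfies (5), with simultaneous cases handled one at a time. That agent supplies a label of precision $h_L^\nu$. Put $\hat f_j=\sum_\alpha w_\alpha(z_j)\mu_\alpha(z_j)$.

There are at most $Ch_L^{-d}J_L$ labels, and with probability at least $1-\delta$ all of them meet their precision. Lemma 2 and (6) then give $\|\Delta\|\lesssim\gamma_L$ near the centers, so Lemma 4 applies. The cost bound follows from $h_L^{-\nu}\le\Lambda^C/\eta$. ∎

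### B. Event-Triggered Learning without Cooperation

Now every agent has its own experts, triggered by its own path. The scheme has three parts.

*Allocation.* Put $\ell_0=L-S$. For $\ell_0<\ell\le L$, define

$$\theta_\ell=\frac{\gamma_L}{S\Lambda\gamma_\ell},\qquad \hat s_\ell=\min\{s_{\theta_\ell},\omega\},$$

and let $(p_{j\ell})_j$ attain $Q(\theta_\ell,\hat s_\ell)$. The *base level* $\ell_j$ of agent $j$ is the largest $\ell$ with $p_{j\ell}=1$, or $\ell_0$ if there is none. At every event of that level, the agent takes a *base label* of precision $h_{\ell_j}^\nu$.

*Selection.* A *pair* of level $\ell>\ell_j$ consists of a potential piece $\alpha$ of level $\ell$ and a potential piece $\beta$ of level $\ell-1$ whose cells intersect. If $p_{j\ell}>0$, put

$$\pi_{j\ell}=\min\{1,\hat s_\ell^2p_{j\ell}\},\qquad \varsigma_{j\ell}=\sqrt{\pi_{j\ell}/p_{j\ell}}\in[1,\omega].$$

Before operation, agent $j$ draws for each pair an independent bit $\xi_{\alpha\beta}$ with mean $\pi_{j\ell}$. For each pair with $\xi_{\alpha\beta}=1$, it takes labels of precision $\varsigma_{j\ell}h_\ell^\nu$ at the events that $\alpha$ and $\beta$ require. These labels serve this pair only, and they yield predictions $\hat\mu_\alpha,\hat\mu_\beta$. As an exception, a piece $\beta$ of the base level always uses the base labels. If $p_{j\ell}=0$, no pair is selected.

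*Compensation.* A pair is *released* once both of its pieces exist. With $\hat D_{\alpha\beta}=w_\alpha w_\beta(\hat\mu_\alpha-\hat\mu_\beta)$, agent $j$ applies

$$\hat f_j=\sum_{\alpha\text{ of level }\ell_j}w_\alpha(z_j)\mu_\alpha(z_j)+\sum_{\ell>\ell_j}\ \sum_{\text{released }(\alpha,\beta)}\frac{\xi_{\alpha\beta}}{\pi_{j\ell}}\hat D_{\alpha\beta}(z_j),\tag{8}$$

where $\xi_{\alpha\beta}/\pi_{j\ell}$ is read as zero if $p_{j\ell}=0$. Only the base experts and the experts of selected pairs need to be run.

**Theorem 1.** Under Assumptions 1–4, the local learners (8) are admissible. They have finitely many events on $[0,\infty)$, so there is no Zeno behavior. Their cost gives

$$\mathcal C_{\rm loc}\le\Lambda^C\eta^{-a}\Phi_\omega .$$

*Proof.* **Step 1: cost.** There are finitely many experts, so Lemma 2 bounds the number of events. By (7), $h_\ell^{-\nu}\le\Lambda^C\theta_\ell/\eta$. An agent therefore has at most $Ch_\ell^{-d}J_L^2\le\Lambda^C(\theta_\ell/\eta)^a$ pairs of level $\ell$. Each pair needs at most $2J_L$ labels, so its expected cost is at most

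$$2J_L\pi_{j\ell}\Big(1+\frac{2\Lambda\sigma^2}{\varsigma_{j\ell}^2h_\ell^{2\nu}}\Big)\le\Lambda^Cs_{\theta_\ell}^2p_{j\ell}.$$

If $\ell_j=\ell>\ell_0$, then $p_{j\ell}=1$, and each base expert obeys the same bound. Summing over agents bounds the cost of level $\ell$ by $\Lambda^C\eta^{-a}\Phi_\omega$. Since $Nh_{\ell_0}^{-d}\le h_L^{-d}$, the base labels of level $\ell_0$ cost at most $\Lambda^C\eta^{-a}s_1^2$ in total. Lemma 1 and $S\lesssim\Lambda$ give the stated cost.

**Step 2: telescoping.** For the analysis, run all triggers and draw the noise of all potential labels in advance. There are at most $N\eta^{-C}$ such labels, so all meet their precision with probability at least $1-\delta/2$. We condition on this event. The bits and noises remain independent, and the noises remain symmetric.

For a piece above the base level, let $\mu_\alpha$ be its prediction from noise-free labels. Put $D_{\alpha\beta}=w_\alpha w_\beta(\mu_\alpha-\mu_\beta)$, and let $F_{j\ell}=\sum_\alpha w_\alpha\mu_\alpha$ be the sum over level $\ell$. At the current point $z_j\in\mathbb X$, (6) gives $\sum_{\alpha,\beta}D_{\alpha\beta}=F_{j\ell}-F_{j,\ell-1}$. Hence

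$$\hat f_j-F_{jL}=\sum_{\ell>\ell_j}E_{j\ell},\qquad E_{j\ell}=\sum_{\text{released }(\alpha,\beta)}\Big(\frac{\xi_{\alpha\beta}}{\pi_{j\ell}}\hat D_{\alpha\beta}-D_{\alpha\beta}\Big).\tag{9}$$

Moreover, $\|F_{jL}-f\|\lesssim\gamma_L$ at $z_j$ by Lemma 2.

**Step 3: envelopes.** Fix a center $(\bar z_1,\dots,\bar z_N)$ of $\mathbb S$ and a level $\ell$. For agent $j$, consider the ball of radius $2r$ about $\bar z_j$. If $w_\alpha w_\beta$ is positive somewhere on this ball, Lemma 2 gives $\|\hat\mu_\alpha-\hat\mu_\beta\|\lesssim\varsigma_{j\ell}\gamma_\ell$ at that point. The coefficient bound shows that this difference varies by at most $C\varsigma_{j\ell}r$ over the ball. Define

$$U_{\alpha\beta}=C\gamma_\ell\bar w_\alpha\bar w_\beta,\qquad W_{\alpha\beta}=C\gamma_\ell(\bar w_\beta\operatorname{osc}w_\alpha+\bar w_\alpha\operatorname{osc}w_\beta)+Cr\,\bar w_\alpha\bar w_\beta .$$

Since $r\le\gamma_\ell$, we obtain $\|\hat D_{\alpha\beta}\|\le\varsigma_{j\ell}U_{\alpha\beta}$ on the ball and $\operatorname{osc}\hat D_{\alpha\beta}\le\varsigma_{j\ell}W_{\alpha\beta}$. The same bounds hold for $D_{\alpha\beta}$ without the factor $\varsigma_{j\ell}$. The envelopes depend only on the inputs of the two pieces. By Lemma 3, each agent satisfies

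$$\sum U_{\alpha\beta}\lesssim\gamma_\ell,\qquad \sum W_{\alpha\beta}\lesssim r\le\gamma_\ell.\tag{10}$$

**Step 4: concentration.** Order the pairs of all agents and levels by release time, with a fixed rule for ties. Let $\mathfrak F_k$ be generated by the randomness of the reference generator, the noise of the base labels, and the bits and noises of the first $k$ released pairs.

A pair has no effect on the loop before its release. Thus the state path up to the next release is determined by $\mathfrak F_k$. The identity of the next pair and its quantities $D,U,W$ are therefore $\mathfrak F_k$-measurable, while its bit and noises still have their original law. Since $\hat D$ is linear in the labels, $\mathbb E[\xi\hat D/\pi\mid\mathfrak F_k]=D$.

Fix a row $i$ and a component of $f$. Sum in release order over the level-$\ell$ pairs of agents with $p_{j\ell}>0$. Then

$$Z=\sum G_{ij}\Big(\frac{\xi_{\alpha\beta}}{\pi_{j\ell}}\hat D_{\alpha\beta}(\bar z_j)-D_{\alpha\beta}(\bar z_j)\Big),\qquad Z'=\sum G_{ij}\varsigma_{j\ell}W_{\alpha\beta}\Big(\frac{\xi_{\alpha\beta}}{\pi_{j\ell}}-1\Big)$$

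are martingales. All agents involved have $p_{j\ell}<1$, because $\ell>\ell_j$. By (1), (4b) with $i=j$, and (4c),

$$G_{ij}\frac{\varsigma_{j\ell}}{\pi_{j\ell}}\le G_{jj}\max\Big\{\frac1{\sqrt{p_{j\ell}}},\frac1{\hat s_\ell p_{j\ell}}\Big\}\le\theta_\ell\tau .$$

Also $\varsigma_{j\ell}^2/\pi_{j\ell}=1/p_{j\ell}$. By (10) and (4b), both martingales have increments bounded by $R=C\theta_\ell\tau\gamma_\ell$, and their conditional variances sum to at most $R^2$.

Freedman's inequality [17] states that such a martingale ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2R^2+2Rx))$. Take $x=4\Lambda R$ and a union bound over centers, rows, levels and components. With probability at least $1-\delta/2$, at all times,

$$|Z|+|Z'|\lesssim\Lambda\theta_\ell\tau\gamma_\ell=\tau\gamma_L/S .$$

**Step 5: closing the loop.** Suppose $z(t)$ is within $2r$ of a center, and consider a component of $\sum_{j:\ell_j<\ell}G_{ij}E_{j\ell}(z_j)$. By (4a) and (10), the agents with $p_{j\ell}=0$ contribute at most $C\theta_\ell\tau\gamma_\ell$. The remaining agents contribute at most

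$$|Z|+\sum G_{ij}\Big(\frac{\xi_{\alpha\beta}\varsigma_{j\ell}}{\pi_{j\ell}}+1\Big)W_{\alpha\beta}\le|Z|+|Z'|+C\omega\tau r .$$

Summing over the $S$ levels and using (7) and (9) gives $\|G\Delta(t)\|\lesssim\tau\gamma_L$. Lemma 4 yields (3). ∎

**Remark 1.** The allocation $p_{j\ell}=\min\{1,G_{jj}/(\theta_\ell^2\tau)\}$ is always feasible and achieves the explicit upper bound in Lemma 1. To use it, agent $j$ needs only $G_{jj}$, $\tau$ and $N$ from the graph.

### C. Lower Bounds

The learners observe states, and states carry information about $f$. The proof below removes this channel by using references that react to the compensations. It also uses the following sequential form of standard testing bounds [18]. Write $\mathrm{TV}$ for the total variation distance, and put $\mathrm{He}^2=\int(\sqrt{\mathrm dP_+}-\sqrt{\mathrm dP_-})^2$.

**Lemma 5.** Measurements are chosen sequentially along predetermined paths. Two functions $f_\pm$ differ only in one component, only inside one cube, and by at most $2A$. Let $\bar n$ be the expected number of measurements in that cube, averaged over the two cases. Put $s=\max\{1,\sigma/A\}$. Then the laws $P_\pm$ of the transcript satisfy

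$$\mathrm{TV}\le\bar n/s,\qquad \mathrm{TV}^2\le\mathrm{He}^2\le2\bar n/s^2 .$$

*Proof.* See the appendix. ∎

**Theorem 2.** Let Assumptions 1–4 hold, and let the dynamics be position-dependent. Then

$$\mathcal C_{\rm coop}\gtrsim\eta^{-a}s_1^2,\qquad \mathcal C_{\rm loc}\gtrsim\eta^{-a}\Phi .$$

*Proof.* Consider an admissible learner of finite cost.

**Step 1: functions.** Put $C_*=\max\{1,2\lambda_1\}$. For $\theta\in(0,1]$, let $A=6C_*\eta/\theta$ and $h=(CA)^{1/\nu}$, and suppose for now that $h\le1$. Choose $K=\lfloor1/h\rfloor^d$ disjoint open cubes of side $h$ in $[0,1]^d$, with centers $q_k$.

Fix a smooth function $0\le\varphi\le1$ supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. Let the first component of $f$ be

$$A\sum_{k=1}^K\zeta_k\,\varphi\big((z-q_k)/h\big),$$

with independent uniform signs $\zeta_k$, and let the other components vanish. For large $C$, Assumption 1 holds and $K\le\eta^{-a}/3$. Also $K\gtrsim(\theta/\eta)^a$, and $s=\max\{1,\sigma/A\}$ satisfies $s\le s_\theta\lesssim s$. From now on we use only first components.

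**Step 2: tasks.** Prescribe a smooth joint path $\bar x$ that starts at the origin and has $K$ rounds. In round $k$, each agent moves either to $q_k$ or to the origin, along a straight line and with a common time profile. All agents then rest for a long time $T_0$.

The joint path has length at most $K$. Thus at most $3K/r\le M$ of its points approximate it within $r/2$. We take these points as the centers of $\mathbb S$.

The generator solves (2) with input $f(\bar x_i)-\hat f_i$ and zero initial conditions, and calls the solution $\hat e$. It sets $x_l=0$ and $o_i=\bar x_i-\hat e_i$. The exact-model positions are then $o_i$. The differences $x_{i,1}-\bar x_i$ solve (2) with input $f(x_{i,1})-f(\bar x_i)$ and zero initial conditions. Since $f$ is Lipschitz, they vanish. The learners therefore always see the prescribed path.

We have $z^*\in\mathbb S$ as long as $\|e\|\le r/2$. Since $\varepsilon<r/2$, admissibility gives $\|e\|\le\varepsilon$ at all times, with probability at least $1-\delta$.

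Let $\langle\cdot\rangle$ be the average over a rest phase against a fixed smooth, compactly supported density, rescaled to length $T_0$. Integration by parts gives $\|\langle e^{(k)}\rangle\|\lesssim T_0^{-k}\varepsilon$. Averaging (2), we obtain for large $T_0$

$$\|G\langle\Delta\rangle\|\le C_*\tau\eta\tag{11}$$

with probability at least $1-\delta$.

**Step 3: cooperative learners.** Take $\theta=1$, which is allowed for small $c_0$, and send all agents to $q_k$ in round $k$. Choose a row $i$ of $G$ with sum $\tau$. By (11), the sign of $(G\langle\hat f\rangle)_i$ equals $\zeta_k$ with probability at least $1-\delta$. Hence $\mathrm{TV}\ge1/2$, and Lemma 5 requires at least $s^2/8$ expected measurements in cube $k$. Summing over $k$ proves the first claim.

**Step 4: two continuations for local learners.** In each round, draw an independent uniform vector $\iota\in\{-1,1\}^N$. Agent $j$ goes to $q_k$ if $\iota_j=1$, and to the origin otherwise.

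Fix a round $k$ and write $\zeta=\zeta_k$. A local learner depends on the current vector $\iota$ only through its own entry. After the common history, we can therefore define both continuations of each agent, with independent noise. Let $\bar f_j^{\pm}$ be their averaged compensations, and put

$$Y_j=(\bar f_j^+-\bar f_j^-)/A,\qquad X_j=1-\zeta Y_j,\qquad \Theta=\theta\tau/3 .$$

Apply (11) to the runs with $\iota$ and $-\iota$, and subtract. For each fixed $\iota$, with probability at least $1-2\delta$,

$$\Big|\sum_jG_{ij}\iota_jX_j\Big|\le\Theta\quad\text{for all }i.\tag{12}$$

If $G_{jj}|X_j|>\Theta$ for some $j$, then flipping $\iota_j$ shows that (12) fails for at least half of all $\iota$. Hence the event

$$\mathcal E=\{G_{jj}|X_j|\le\Theta\text{ for all }j\}$$

has probability at least $1-4\delta$.

We now truncate. If $G_{jj}\le\Theta$, let $\tilde Y_j$ be $Y_j$ clipped to $[-2\Theta/G_{jj},\,2\Theta/G_{jj}]$, and put $\tilde X_j=1-\zeta\tilde Y_j$. Otherwise, put $\tilde X_j=X_j\mathbf 1_{\mathcal E}$. Then $\tilde X=X$ on $\mathcal E$, and $G_{ij}|\tilde X_j|\le3\Theta$ always. For every $i$ and $\iota$,

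$$\mathbb E\Big(\sum_jG_{ij}\iota_j\tilde X_j\Big)^2\le\Theta^2+6\delta(3N\Theta)^2\le2\Theta^2 .$$

Averaging over $\iota$, and alternatively choosing $\iota_j$ as the sign of $\mathbb E\tilde X_j$, gives

$$\sum_jG_{ij}^2\,\mathbb E\tilde X_j^2\le2\Theta^2,\qquad \sum_jG_{ij}|\mathbb E\tilde X_j|\le\sqrt2\,\Theta.\tag{13}$$

**Step 5: a feasible allocation.** Apply Lemma 5 to the transcript of agent $j$, which consists of its history and both continuations. The seed, the other signs and the earlier directions are included as side information. Let $\bar n_j$ be the expected number of measurements in cube $k$ in this transcript, and put $y_j=\bar n_j/s^2$. Define

$$p_j=\begin{cases}1&\text{if }y_j\ge1/32,\\ 0&\text{if }y_j<1/32\text{ and }\mathbb E\tilde X_j\ge1/2,\\ 32y_j&\text{otherwise.}\end{cases}$$

If $G_{jj}>\Theta$, then $Y_j$ has the sign $\zeta$ on $\mathcal E$. Thus $\mathrm{TV}\ge1/2$ and $y_j\ge1/8$, so $p_j=1$.

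In the third case we therefore have $G_{jj}\le\Theta$, and $\mathbb E_+\tilde Y_j-\mathbb E_-\tilde Y_j>1$, where $\mathbb E_\pm$ conditions on $\zeta=\pm1$. The total variation bound gives

$$1<\frac{4\Theta}{G_{jj}}\,\mathrm{TV}\le\frac{4\Theta sy_j}{G_{jj}} .$$

This proves $p_j>0$ and (4c). The Cauchy–Schwarz inequality gives

$$1<2\,\mathrm{He}^2\,(\mathbb E_+\tilde Y_j^2+\mathbb E_-\tilde Y_j^2)\le16y_j(1+\mathbb E\tilde X_j^2).$$

Since $16y_j<1/2$, it follows that $\mathbb E\tilde X_j^2\ge1/p_j$. The first inequality in (13) now proves (4b). The second proves (4a), because $2\sqrt2\,\Theta\le\theta\tau$. Hence

$$Q(\theta,s_\theta)\le Q(\theta,s)\le32\sum_j\bar n_j/s^2 .$$

In the random task, agent $j$ takes at least $\bar n_j/2$ expected measurements in cube $k$. Summing over rounds, the cost is at least

$$Ks^2Q(\theta,s_\theta)/64\gtrsim\eta^{-a}\theta^as_\theta^2Q(\theta,s_\theta).$$

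Finally, if $h>1$, then $\theta\lesssim\eta$, so $\theta^as_\theta^2Q(\theta,s_\theta)\lesssim\eta^aNs_1^2\le s_1^2$. Step 3 covers this case. Taking the supremum over $\theta$ completes the proof. ∎

The bounds combine to give the value of cooperation.

**Corollary 1.** Under the assumptions of Theorem 2, with $\omega=\min\{s_1,\sqrt N\}$,

$$\Lambda^{-C}\,\frac{\Phi}{s_1^2}\le\frac{\mathcal C_{\rm loc}}{\mathcal C_{\rm coop}}\le\Lambda^C\,\frac{\Phi}{s_1^2}.$$

For every $\omega$, including $\omega=1$, the ratio is at most $\Lambda^C\rho$ if $\nu\le d/2$ or $\sigma\ge\sqrt N\eta$.

*Proof.* Combine Proposition 1, Theorems 1 and 2, and Lemma 1. ∎

The same construction shows the cost of requiring an accurate prediction at every agent.

**Corollary 2.** Under the assumptions of Theorem 2, consider a scheme whose measurement times depend only on the state paths. Suppose each agent predicts from its own data and those of at most $k_{\max}$ bidirectional neighbors. Suppose also that, along any paths in $[0,1]^d$, each prediction error is at most $\eta$ with probability at least $1-\delta$. Then the cost is $\gtrsim N\eta^{-a}s_1^2/(k_{\max}+1)$.

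*Proof.* In Step 3 above, the prediction of each agent identifies $\zeta_k$. By Lemma 5, each agent and its neighbors together take at least $s^2/8$ measurements in each cube. Each measurement is counted for at most $k_{\max}+1$ agents. ∎

Corollary 2 covers neighbor aggregation with pointwise guarantees and triggers based on posterior variances alone.

## V. Examples

### A. Platoons and Symmetric Networks

**Corollary 3.** Let all weights be one, and let one agent be informed. Suppose the graph is a directed or undirected path led from its first agent, or a connected undirected vertex-transitive graph. Then $\rho\le2$, and for every $\omega$,

$$\Phi\asymp\Phi_\omega\asymp N^{1-\bar a}+\sigma^2/\eta^2 .$$

*Proof.* We first show $G_{jj}\le2\tau/N$. For the directed path, $G_{ij}=\mathbf 1\{j\le i\}$ and $\tau=N$. For the undirected path, $G_{ij}=\min\{i,j\}$ and $\tau=N(N+1)/2$.

In the vertex-transitive case, let agent $1$ be informed, and let $R_{ij}$ denote effective resistance. The electrical description of Green's functions [19] gives $G_{ij}=1+(R_{i1}+R_{j1}-R_{ij})/2$. By symmetry, $\sum_jR_{ij}$ does not depend on $i$. Hence $\tau=N(1+\max_iR_{i1}/2)$, while $G_{jj}=1+R_{j1}$.

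Thus $\rho\le2$, and Lemma 1 gives the upper bound. For the lower bound, take $\theta=1/(2\sqrt N)$, a feasible $p$, and a row $i$ with sum $\tau$. By (4a), either the agents with $p_j=1$ or those in $\mathbb F$ carry row mass at least $\tau/4$. In the first case there are at least $N/8$ such agents. In the second, (4b) and the Cauchy–Schwarz inequality give $\sum_jp_j\ge1/(16\theta^2)=N/4$. Therefore $\Phi\gtrsim N^{1-a/2}$, and Lemma 1 also gives $\Phi\gtrsim s_1^2$. ∎

On a ring with position-dependent dynamics and $\nu\le d/2$, the scheme (8) thus improves on every scheme in Corollary 2 by a factor of at least $N/\Lambda^C$. If instead $\nu>d/2$ and $\sigma\le\eta$, pooling saves a factor $N^{1-d/(2\nu)}$, up to logarithms.

### B. Several Informed Agents

On any undirected graph with $k$ informed agents, $\sum_ib_i(G\mathbf 1)_i=\mathbf 1^THG\mathbf 1=N$, so $\tau\ge N/k$. Since $G_{jj}$ is the effective resistance between agent $j$ and the leader, $\rho$ is at most $k$ times the mean of these resistances.

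For the complete graph with weights $1/N$, the dependence on $k$ can be computed. Direct inversion gives

$$G_{ij}=\frac{\mathbf 1\{i=j\}}{1+b_i}+\frac2{k(1+b_i)(1+b_j)},\qquad \tau\asymp N/k .$$

The allocation $p_j=\min\{1,\,C(1+k/s+k^2/N)/(\theta^2N)\}$ satisfies (4a)–(4c). Conversely, for a small constant $\theta$, (4a) forces $|\mathbb O|\le N/2$. Constraints (4b) and (4c) force $p_j\gtrsim k^2/N^2+k/(sN)$ for every other agent. Together with Lemma 1, this gives, for $\nu\le d/2$,

$$\Phi/s_1^2\asymp1+k/s_1+k^2/N .$$

In the setting of Corollary 1, and up to logarithms, cooperation therefore saves a factor $k$ when measurements are precise. When noise dominates ($s_1\ge k$), it saves nothing until about $\sqrt N$ agents are informed.

## VI. Conclusions

For position-dependent Hölder dynamics and a sufficiently large consensus gain, we determined the worst-case data requirement of formation control, with and without cooperative learning, up to polylogarithmic factors. The result covers every leader-rooted directed graph and every noise level, for formations confined to a fixed set of configurations. It shows that the consensus feedback can do the aggregation that is usually assigned to a separate exchange of predictions.

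The logarithmic factors are not optimized, and no numerical advantage is claimed for small teams. The lower bounds use undisclosed tasks whose references react within the tracking tolerance. Matching lower bounds for references fixed entirely in advance, and for velocity-dependent dynamics, remain open.

## Appendix

*Proof of Lemma 1.* The allocation $p_j=\min\{1,G_{jj}/(\theta^2\tau)\}$ has $\mathbb O=\emptyset$ and satisfies (4c). By (1), $G_{ij}^2/p_j\le\theta^2\tau G_{ij}$ on $\mathbb F$, so it satisfies (4b). Hence $Q(\theta,s)\le\min\{N,\rho/\theta^2\}$. The upper bound follows from $s_\theta^2\le1+\theta^2\sigma^2/\eta^2$ and $\theta^a\min\{N,\rho/\theta^2\}\le\rho^{\bar a}N^{1-\bar a}$. Monotonicity of $Q$ gives $\Phi\le\Phi_\omega$.

For $\theta=1/2$, either some $p_j$ equals one, or $\mathbb F$ carries mass at least $\tau/2$ in a row with sum $\tau$. In the second case, (4b) and the Cauchy–Schwarz inequality give $\sum_jp_j\ge1$. Thus $Q(1/2,s)\ge1$ and $\Phi\gtrsim s_1^2$.

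If $\omega\ge s_1$, then $\Phi_\omega=\Phi$. If $\omega\ge\sqrt N$, take a minimizer for $Q(\theta,s_\theta)$ and raise each entry in $\mathbb F$ to at least $1/N$. This adds at most one to the sum. By (4b), the new entries satisfy $G_{jj}\le\theta\tau\sqrt{p_j}\le\omega\theta\tau p_j$. Hence $\Phi_\omega\le\Phi+s_1^2\lesssim\Phi$. ∎

*Proof of Lemma 5.* The two laws of one measurement agree outside the cube. Inside it, they have total variation distance at most $\min\{1,A/\sigma\}=1/s$. Couple the two experiments measurement by measurement until they first differ. This bounds $\mathrm{TV}$ by $1/s$ times the expected count under either law, and hence by $\bar n/s$.

If $s=1$, use $\mathrm{He}^2\le2\,\mathrm{TV}$. If $s>1$, use that $\mathrm{He}^2$ is at most the Kullback–Leibler divergence in either direction. By the chain rule, each divergence is at most $2A^2/\sigma^2=2/s^2$ times the corresponding expected count. Finally, $\mathrm{TV}\le\mathrm{He}$ by the Cauchy–Schwarz inequality. ∎
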